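# How far beyond the data can elliptical excess probabilities be estimated?

Claude

*Autonomous unpublished manuscript*

Consider $n$ observations of an elliptical pair $(X,Y)$ whose radial component has a Weibull-type tail with index $\beta$. A level $x$ with $P(X>x)=n^{-\tau}$ lies beyond the data when $\tau>1$. At such levels, the known semiparametric rates for $\theta(x,y)=P(Y\le y\mid X>x)$ are logarithmic and require second order conditions. We show that if the pair is a normal variance mixture with unknown mixing law, then $\theta(x,\cdot)$ can be estimated at a polynomial rate, with no second order condition, for all $\tau$ below a horizon $\kappa_\beta>1$. The same holds for $P(X>x)$ in relative error. We find the local minimax exponent for every $\tau$ and $\beta$ by solving a free boundary problem, and a single estimator attains it. Beyond the horizon there is no polynomial rate, and the relative error on $P(X>x)$ cannot tend to zero uniformly. The horizon lies between $1.148$ and $1.162$ for logistic margins and is infinite for $\beta=2$.

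## 1. Introduction

Suppose that $X$ and $Y$ are two returns, and that one needs the law of $Y$ under a move of $X$ larger than any on record. The quantities to be estimated are
$$p(x)=P(X>x),\qquad \theta(x,y)=P(Y\le y\mid X>x).$$
For elliptical pairs with a radial component in the Gumbel domain of attraction, $\theta(x,\cdot)$ is asymptotically Gaussian; see Berman [5] and Abdous *et al.* [1]. Abdous, Fougères, Ghoudi and Soulier [2] refined this approximation and built three estimators on a Weibull fit of the radial tail. Related procedures are due to Hashorva [11] and Fougères and Soulier [9].

When $p(x)$ is a power of $1/n$, the error bounds in [2] are at best of order $1/\log n$. They also need a second order condition, inherited from the estimation of the Weibull index (Girard [10]). Under first order conditions alone, de Valk [7] estimated such small probabilities consistently on the logarithmic scale, which leaves the relative error uncontrolled. Lam and Mottet [13] replaced the tail model by convexity and obtained worst-case bounds. Section 3.3 of [2] argues that the radial law cannot be estimated nonparametrically for this purpose, so that an approximation error has to be accepted.

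Financial applications suggest an assumption of another kind. If $(X,Y)$ is a margin of elliptical vectors of every dimension, as when the two assets belong to an arbitrarily large elliptical market, then it is a normal variance mixture (Schoenberg [16]). The elliptical model with logistic margins, fitted to data in [2], is such a mixture. Does this qualitative assumption allow one to see beyond the largest observation, and if so, how far? The aim of this paper is to answer this question exactly on the scale of powers of $n$.

The underlying problem is one of analytic continuation. Brown and Grabovsky [6] found the optimal Hölder exponent for extrapolating a completely monotone function known on an interval, in an unweighted norm. Batenkov *et al.* [4] used weighted potential theory to extrapolate entire functions observed through a decaying window. The reduction of a minimax rate to an extremal problem goes back to Donoho and Liu [8], and Polyanskiy and Wu [14] solved several such problems by complex analysis. We draw on all these ideas. In our problem, both the noise and the function range over many powers of $n$, and the region in which continuation takes place is itself unknown. We determine it by the classical hodograph method.

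Section 2 states the results and gives examples. Section 3 defines the estimator and explains where the exponent comes from. Section 4 contains some final comments, and the proofs are in the Appendix.

## 2. The extrapolation exponent

Let
$$(X,Y)=(\mu_X,\mu_Y)+R\bigl(\sigma_X\cos U,\ \sigma_Y\{\rho\cos U+\sqrt{1-\rho^2}\sin U\}\bigr),$$
where $U$ is uniform on the circle and independent of $R>0$. The parameter $\vartheta=(\mu_X,\mu_Y,\sigma_X,\sigma_Y,\rho)$ is fixed and unknown, with $\sigma_X,\sigma_Y>0$ and $|\rho|<1$. When $R$ has distribution function $K$, we write $P_K$, $p_K$ and $\theta_K$, and $\bar K=1-K$.

The pair is a normal variance mixture exactly when $K$ belongs to the class $\mathcal M$ defined by
$$\bar K(r)=\int e^{-\lambda r^2}\,\nu_K(d\lambda),$$
where $\nu_K$ is a probability measure on $(0,\infty)$.

**Assumption 1.** *$H\in\mathcal M$, and $-\log\bar H$ is regularly varying at infinity with index $\beta>0$.*

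Since $-\log\bar H(\sqrt s)$ is concave in $s$, necessarily $\beta\le2$. Throughout, $b=\beta/2$.

We now define the exponent. For $\beta<2$, put $m=1/(1-b)$. Let $D$ be the domain in the first quadrant bounded by the half-line $\frac12+i[0,\infty)$, the segment $[\frac12,1]$ and the curve
$$\Gamma=\{(1+iy)^{1/m}:y\ge0\}.$$
Let $T$ be a zero-free holomorphic function in $D$ whose argument is the bounded harmonic function with boundary values
$$\arg T(w)=(m-1)\arg w\ \text{ on }\Gamma,\qquad \arg T(w)=0\ \text{ on }\partial D\setminus\Gamma. \tag{1}$$
This determines $T$ up to a positive factor, which we fix by $\int_{1/2}^1T(w)\,dw=\frac12$. For $\beta=2$, put $T(w)=1/\{\pi\sqrt{w(1-w)}\}$, which has the same integral. Define
$$\gamma(\tau)=\int_{1/2}^1\{T(w)-\tau\}_+\,dw,\qquad \tau_0=T(\tfrac12),\qquad \kappa=\kappa_\beta=T(1). \tag{2}$$

Lemma 1 below shows that $T$ is strictly increasing on $[\frac12,1]$. Its mean value there is $1$, so
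$$\tau_0<1<\kappa .$$
The function $\gamma$ is convex and nonincreasing, with $\gamma(0)=\frac12$ and $\gamma(\infty)=0$. It satisfies $\gamma(\tau)\ge(1-\tau)/2$, with equality exactly for $\tau\le\tau_0$. It is positive exactly for $\tau<\kappa$.

### 2.1. Main result

Fix $\eta\in(0,1)$ and consider the neighborhood
$$\mathcal N=\{K\in\mathcal M:\ |\bar K-\bar H|\le\eta\bar H\}.$$
Say that a sequence $x_n$ has *depth* $\tau$ if $p_H(x_n)=n^{-\tau+o(1)}$. For estimators based on $n$ independent observations, let $\ell_n$ denote either of the losses
$$\sup_y|\hat\theta(x_n,y)-\theta_K(x_n,y)|,\qquad \left|\frac{\hat p(x_n)}{p_K(x_n)}-1\right| .$$

**Theorem 1.** *Let Assumption 1 hold, let $x_n$ have depth $\tau>0$, and let $\epsilon>0$.*

(i) *The estimators of Section 3.1, which use no knowledge of $H$, $\beta$, $\eta$, $\tau$ or $\vartheta$, satisfy*
$$\lim_{n\to\infty}\ \sup_{K\in\mathcal N}P_K\bigl(\ell_n>n^{-\gamma(\tau)+\epsilon}\bigr)=0 .$$

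(ii) *All estimators, including those which use $H$ and $\vartheta$, satisfy*
$$\liminf_{n\to\infty}\ \sup_{K\in\mathcal N}P_K\bigl(\ell_n>n^{-\gamma(\tau)-\epsilon}\bigr)\ge\tfrac12 .$$

A polynomial rate is therefore possible if and only if $\tau<\kappa$. For the probability of the conditioning event, even consistency is lost past the horizon.

**Theorem 2.** *Let Assumption 1 hold and let $x_n$ have depth $\tau>\kappa$. There exists $\epsilon>0$ such that every estimator satisfies*
$$\liminf_{n\to\infty}\ \sup_{K\in\mathcal N}P_K\left(\left|\frac{\hat p(x_n)}{p_K(x_n)}-1\right|>\epsilon\right)\ge\tfrac12 .$$

### 2.2. Remarks and examples

***Remark 1.*** There are three regimes with a polynomial rate. For $\tau\le\tau_0$, the exponent $(1-\tau)/2$ of the empirical frequencies is optimal. For $\tau_0<\tau<1$, they can be beaten by a power of $n$. For $1<\tau<\kappa$, the conditioning event contains no observation with probability tending to one, and the rate is still polynomial.

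***Remark 2.*** The lower bounds hold in arbitrarily small neighborhoods of every $H$ satisfying Assumption 1. The upper bound needs no smoothness of the mixing law. It is uniform in $y$, so the quantiles of $\hat\theta(x_n,\cdot)$ have the correct conditional level up to $n^{-\gamma(\tau)+o(1)}$.

***Example 1 (Gaussian-type tails).*** The case $\beta=2$ includes all mixtures with bounded variance. Here $\tau_0=2/\pi$, $\kappa=\infty$ and
$$\gamma(\tau)=\frac1\pi\arcsin\frac{2}{\pi\tau}-\frac12\Bigl(\tau-\sqrt{\tau^2-4/\pi^2}\Bigr),\qquad \tau\ge2/\pi .$$
Thus $\gamma(1)\approx0.105$, and $\gamma(\tau)\sim1/(\pi^2\tau)$ as $\tau\to\infty$.

***Example 2 (Exponential-type tails).*** The case $\beta=1$ includes the symmetric Laplace, hyperbolic and normal inverse Gaussian laws. It also includes the elliptical law with logistic margins, since the logistic law is a normal variance mixture (Andrews and Mallows [3]). We prove that
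$$1.148<\frac1{\sqrt2\arcsin(1/\sqrt3)}\le\kappa_1\le\frac{\sqrt5}{4\operatorname{artanh}(1/\sqrt5)}<1.162. \tag{3}$$

***Example 3 (Kotz laws).*** The law $\bar H(r)=e^{-r^\beta}$ satisfies Assumption 1 for each $\beta\le2$, so every index occurs. We also prove that $\kappa_\beta\to\infty$ as $\beta\uparrow2$.

## 3. Statistical procedure

### 3.1. Definition of the estimators

Let $\hat\vartheta$ consist of the empirical means, standard deviations and correlation. As in [2], standardize the observations to $(\hat X_i,\hat Y_i)$ and put
$$\hat R_i^2=\hat X_i^2+(\hat Y_i-\hat\rho\hat X_i)^2/(1-\hat\rho^2).$$
Let $\bar H_n$ be the empirical survival function of the $\hat R_i$. Let $\hat r_1$ and $\hat r_2$ be the $\lceil n^{3/4}\rceil$th and $\lceil n^{1/2}\rceil$th largest of them. A rough Weibull fit of the radial tail is $n^{-\hat\tau(r)}$, where
$$\hat\beta=\frac{\log2}{\log(\hat r_2/\hat r_1)},\qquad \hat\tau(r)=\tfrac12(r/\hat r_2)^{\hat\beta}.$$

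For an integer $M\ge1$, call $K\in\mathcal M$ *$M$-admissible* if
$$|\bar K(r)-\bar H_n(r)|\le M\,n^{-\{1+\min(\hat\tau(r),1)\}/2},\qquad r\ge1, \tag{4}$$
$$\bar K(r)\le M^{1+\hat\tau(r)^2}\,n^{-\hat\tau(r)},\qquad r\ge0. \tag{5}$$
These constraints are linear in $\nu_K$, and every $K$ satisfies them when $M=n$.

To make a measurable choice, enumerate the finite mixtures with rational atoms and weights. Let $\hat M$ be the least $M$ for which one of them is admissible, and let $\hat K$ be the first that is $\hat M$-admissible. The estimators $\hat p$ and $\hat\theta$ are the values of $p$ and $\theta$ under the elliptical law with parameters $(\hat K,\hat\vartheta)$.

The Weibull fit serves only as an envelope, and $\hat M$ absorbs its inaccuracy. This is why it causes no approximation error.

### 3.2. Discussion of the estimation error

Define $r_n$ by $\bar H(r_n)=1/n$, and write $L_K(t)=\bar K(r_n\sqrt t)$ and $L=L_H$. By regular variation and monotonicity,
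$$L_K(t)=n^{-t^b+o(1)}, \tag{6}$$
uniformly for $K\in\mathcal N$ and $t$ in bounded subsets of $[0,\infty)$. For $K\in\mathcal M$, the function $L_K$ is log-convex. It extends holomorphically to $\mathbb H=\{\operatorname{Re}z>0\}$, where $|L_K(z)|\le L_K(\operatorname{Re}z)$.

Up to small terms, the subharmonic function $\log|L_{\hat K}-L_K|/\log n$ thus lies below two obstacles. The first is $-(\operatorname{Re}z)^b$ on the half-plane. The second is the noise level $-(1+t^b)/2$ on the observed segment $(0,1]$. The following lemma identifies the largest such function.

**Lemma 1.** *The function $T$ is positive, continuous and strictly increasing on $[\frac12,1)$, and $\kappa<\infty$ if $\beta<2$. There is a subharmonic function $V$ on $\mathbb H$, with $V(\bar z)=V(z)$, which has the following properties.*

(i) *$V$ is nonincreasing in $\operatorname{Re}z$ and Lipschitz on each half-plane $\{\operatorname{Re}z\ge a\}$, $a>0$.*

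(ii) *$V(t)=-t^b-\gamma(t^b)$ for $t>0$, and $V(\operatorname{Re}z)\le V(z)\le-(\operatorname{Re}z)^b$.*

(iii) *Let $J\ge1$ and let $v$ be subharmonic on $\mathbb H$. If $v(z)\le-(\operatorname{Re}z)^b$ for $\operatorname{Re}z\le J$, and $v(t)\le-(1+t^b)/2$ for $0<t\le1$, then*
$$v(t)\le V(t)+\gamma(J^b),\qquad 0<t\le J .$$

To see where $D$ comes from, consider $w=-2\,\partial_zV/(bz^{b-1})$, which is holomorphic wherever $V$ is harmonic. Contact with the second obstacle gives $\operatorname{Re}w=\frac12$. Smooth contact with the first gives $\operatorname{Re}w^m=1$. Hence $w$ sends the unknown region between the two contact sets to a known domain.

### 3.3. Discussion of the mixture assumption

Without the mixture property, the horizon is the edge of the sample. This remains so even if the far tail is known up to a constant factor.

**Proposition 1.** *Replace $\mathcal N$ by the set of all radial laws $K$ such that $|\bar K-\bar H|\le\eta\bar H$ and $\bar K/\bar H$ is eventually constant. Then Theorem 1(ii) holds with $(1-\tau)_+/2$ in place of $\gamma(\tau)$.*

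## 4. Concluding remarks

For normal variance mixtures with Weibull-type tails, a nonparametric fit of the radial law gives polynomial accuracy at return periods polynomially longer than the sample. The optimal exponent and the horizon depend on the law only through $\beta$.

The results are asymptotic. The exponents beyond the data are small, the factors $n^{o(1)}$ are not quantified, and we make no claim about performance at the sample sizes simulated in [2]. At the critical depth $\tau=\kappa$, Theorem 1 excludes a polynomial rate, but consistency in relative error is left undecided.

## Appendix

Below, $C$ and $c$ denote positive constants independent of $n$, and inequalities are meant for large $n$.

Put $t_n=(x_n-\mu_X)^2/(\sigma_Xr_n)^2$. Conditioning on $U$ gives $p_K(x_n)=\mathcal AL_K(t_n)$, where
$$\mathcal AF(t)=\frac1\pi\int_0^{\pi/2}F\Bigl(\frac t{\cos^2u}\Bigr)du=\frac{\sqrt t}{2\pi}\int_0^\infty\frac{F(t+u)}{(t+u)\sqrt u}\,du . \tag{7}$$
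By (6), $\mathcal AL(t)=n^{-t^b+o(1)}$. Hence $t_n\to t_*:=\tau^{1/b}$.

A ray from the center meets a convex set in an interval. Therefore, if $B$ is a convex set on which $R^2\ge r_n^2s$,
$$|P_K(B)-P_{K'}(B)|\le2\sup_{t\ge s}|L_K(t)-L_{K'}(t)|. \tag{8}$$
Finally, convexity and (6) give, for bounded $t>0$,
$$|L'(t)|\ge L(t)-L(t+1)\ge L(t)/2. \tag{9}$$

**Proof of Lemma 1.** *Case $b<1$.* Let $W$ map the upper half-plane $\mathbb C_+$ conformally onto $D$, with $W(-1)=\frac12$, $W(0)=1$ and $W(\infty)=\infty$. The function $h(x)=m\arg W(x)$ increases from $0$ to $\pi/2$ on $(0,\infty)$.

At a Dini-smooth corner of angle $\pi\alpha$, the increment of a conformal map and its derivative have the exact orders $|\zeta-\zeta_0|^\alpha$ and $|\zeta-\zeta_0|^{\alpha-1}$ (Pommerenke [15], Theorem 3.9). The domain $D$ has such corners at $1$ and, after inversion, at infinity, with angles $\pi/2$ and $\pi b/2$. Since $h=\arctan(\operatorname{Im}W^m)$, we get $h'(x)=O(x^{-1/2})$ at $0$ and $h'(x)=O(x^{-1-mb/2})$ at infinity.

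For a constant $t_1>0$, set
$$Z(\zeta)=t_1\exp\Bigl\{-\frac1\pi\int_0^\infty\log(1-\zeta/x)\,h'(x)\,dx\Bigr\}.$$
By the bounds on $h'$, the function $Z$ is continuous on $\overline{\mathbb C}_+$, and $|Z(\zeta)|\asymp|\zeta|^{-1/2}$ at infinity. Its argument is bounded, vanishes on $(-\infty,0]$ and equals $h$ on $(0,\infty)$. As $bm=m-1$, condition (1) gives $T\circ W=Z^b$ for the appropriate $t_1$. Then $\kappa=t_1^b<\infty$. For $\zeta<0$,
$$(\log Z)'(\zeta)=\frac1\pi\int_0^\infty\frac{h'(x)}{x-\zeta}\,dx>0 .$$
So $Z$ increases from $0$ to $t_1$ on $(-\infty,0]$, which proves the assertions on $T$. Put $t_0=Z(-1)=\tau_0^{1/b}<1$.

Let $\Lambda=bWZ^{b-1}$. Its argument is bounded and harmonic, vanishes on $[-1,\infty)$, and lies in $(0,\pi/2)$ on $(-\infty,-1)$. Hence
$$0<\arg\Lambda<\pi/2\quad\text{in }\mathbb C_+ . \tag{10}$$
By reflection and Hopf's lemma, $\Lambda'>0$ on $(-1,\infty)$. On $[0,\infty)$ we have $\operatorname{Re}W^m=1$ and $W^m=(\Lambda/b)^mZ$, so that
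$$\Lambda=b(\operatorname{Re}Z)^{b-1}\quad\text{on }[0,\infty). \tag{11}$$
Thus $\operatorname{Re}Z$ decreases strictly from $t_1$ to $0$ on $[0,\infty]$. The image of this half-line is the graph of a continuous function $\omega$ on $[0,t_1]$, which is smooth and positive inside and zero at both ends. By the argument principle, $Z$ maps $\mathbb C_+$ conformally onto the upper half $\Omega_+$ of
$$\Omega=\{t+iy:\ 0<t<t_1,\ |y|<\omega(t)\}.$$

Now regard $W$ and $\Lambda$ as functions of $z\in\overline{\Omega}_+\setminus\{0\}$, and define there
$$V(z)=-\kappa-\operatorname{Re}\int_{t_1}^z\Lambda(s)\,ds .$$
Its gradient is $(-\operatorname{Re}\Lambda,\operatorname{Im}\Lambda)$. By (11), $V$ and its gradient agree along the graph with $-(\operatorname{Re}z)^b$ and its gradient. Extend $V$ to $\Omega$ by symmetry, and to the rest of $\mathbb H$ by $-(\operatorname{Re}z)^b$.

The extension is $C^1$ off the slit $(0,t_0]$. It is harmonic in $\Omega\setminus(0,t_0]$, because $\Lambda$ is real on $(t_0,t_1)$. Its Laplacian is positive outside $\overline\Omega$. Across the slit, its vertical derivative jumps by $2\operatorname{Im}\Lambda\ge0$. Hence $V$ is subharmonic.

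Property (i) follows from (10) and the continuity of $\Lambda$. By (10), $V$ is also nondecreasing in $|\operatorname{Im}z|$, which gives the inequalities in (ii). On $(0,t_1)$, with $\tau=t^b$,
$$\frac d{d\tau}\{-V(t)-\tau\}=\operatorname{Re}W-1=\begin{cases}-\frac12,&\tau\le\tau_0,\\ T^{-1}(\tau)-1,&\tau\ge\tau_0.\end{cases}$$
This is $\gamma'(\tau)$, and both $-V-\tau$ and $\gamma$ vanish for $\tau\ge\kappa$. This proves (ii).

*Case $b=1$.* Put $\Omega=\mathbb H$ and $t_0=2/\pi$. Define
$$V(z)=-\tfrac12\operatorname{Re}\bigl\{z+\sqrt{z^2-t_0^2}+t_0\arcsin(t_0/z)\bigr\}$$
off the slit $(0,t_0]$, and extend it by continuity. Its gradient is as above, with
$$\Lambda=W=\tfrac12\bigl(1+\sqrt{1-t_0^2/z^2}\bigr)=T^{-1}(z).$$
This function satisfies (10) in the first quadrant. Moreover, $V(z)+\operatorname{Re}z$ tends to $0$ at infinity and at nonzero points of the imaginary axis. Subharmonicity, (i) and (ii) follow as before, and (ii) gives the formula of Example 1.

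*Proof of* (iii). On $\{z\in\Omega:\operatorname{Re}z<J\}\setminus(0,t_0]$, the function $v-V$ is subharmonic and at most $\frac12$. Its upper limit is at most $0$ on the slit and on $\partial\Omega\setminus\{0\}$. By (ii), it is at most $\gamma(J^b)$ on $\operatorname{Re}z=J$. The maximum principle for functions bounded above allows the exceptional boundary points $0$ and $\infty$. Hence $v-V\le\gamma(J^b)$ on this set. At the other points of $(0,J]$, the inequality follows directly from the hypotheses. □

**Proof of Theorem 1(i).** It suffices to treat an arbitrary sequence $K=K_n\in\mathcal N$. The moments of $R$ are bounded along it, and $ER^2$ is bounded away from zero. Divide $R$ and $r_n$ by $(ER^2/2)^{1/2}$, and multiply $\sigma_X$ and $\sigma_Y$ by the same number. This changes neither the observations, nor $L_K$, nor $t_n$. We may thus assume that $ER^2=2$.

Put $\delta_n=n^{-1/2}\log n$. With probability tending to one, $|\hat\vartheta-\vartheta|\le\delta_n$, and the empirical survival function $\bar H_n^0$ of the true radii satisfies
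$$|\bar H_n^0-\bar K|\le(\log n)^2\bigl(\sqrt{\bar K/n}+1/n\bigr)\quad\text{on }[0,\infty).$$
The second claim follows from Bernstein's inequality at the points where $n\bar K$ is an integer, and from monotonicity. We work on this event.

*Step 1: the fit.* For every $\epsilon\in(0,1)$,
$$\int(1+\lambda r^2)e^{-\lambda r^2}\nu_K(d\lambda)\le C_\epsilon\bar K\{(1-\epsilon)r\}. \tag{12}$$
In particular, this bounds $r|\bar K'(r)|/2$. Since $|\hat R_i-R_i|\le C\delta_n(1+R_i)$, the value $\bar H_n(r)$ lies between the two values $\bar H_n^0\{r(1\pm C\delta_n)\}$ when $r\ge1$. By (6) and (12), uniformly in $r=r_n\sqrt t\ge1$,
$$|\bar H_n(r)-\bar K(r)|\le n^{-\{1+\min(t^b,1)\}/2+o(1)}. \tag{13}$$
It follows that $(\hat r_1/r_n)^\beta\to\frac14$ and $(\hat r_2/r_n)^\beta\to\frac12$. Hence $\hat\tau(r_n\sqrt t)=t^b+o(1)$, uniformly for bounded $t$.

Take $M=\lceil n^\epsilon\rceil$. Constraint (5) is void where $\hat\tau\ge1/\epsilon$. By (6) and (13), $K$ satisfies (4) and the remaining part of (5) with a margin of at least $n^{-1/\epsilon}$. Rational finite mixtures approximate $K$ uniformly, so one of them is $M$-admissible. Since $\epsilon$ is arbitrary, $\hat M=n^{o(1)}$. Consequently,
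$$L_{\hat K}(t)\le n^{-t^b+o(1)}\ \ (t\text{ bounded}),\qquad |L_{\hat K}(t)-L_K(t)|\le n^{-(1+t^b)/2+o(1)}\ \ (r_n^{-2}\le t\le1). \tag{14}$$

*Step 2: continuation.* Fix a small $a>0$ and a large $J$. By (6) and (14), the function
$$v(z)=\frac{\log|(L_{\hat K}-L_K)(z+a)|}{\log n}-a$$
satisfies the hypotheses of Lemma 1(iii). When $t\le1<t+a$, the hypothesis on the segment follows from the first bound in (14). Using the monotonicity of $V$, and that of $L_{\hat K}$ and $L_K$ beyond $J$, we obtain
$$\sup_{t\ge t_*-a}|L_{\hat K}(t)-L_K(t)|\le n^{V(t_*-2a)+\gamma(J^b)+a}+n^{-J^b+o(1)} .$$
Let $B=\{X>x_n,\,Y\le y\}$, with $y\le\infty$. Apply (8) under $\hat\vartheta$, and then let $a\to0$ and $J\to\infty$. This gives, uniformly in $y$,
$$|P_{\hat K,\hat\vartheta}(B)-P_{K,\hat\vartheta}(B)|\le n^{-\tau-\gamma(\tau)+o(1)} .$$

*Step 3: the parameter.* Let $Q$ be the squared radius of a point, computed with a parameter on the segment $[\vartheta,\hat\vartheta]$. On $B$ we have $Q\ge s_n$, where $s_n=r_n^2\{t_*+o(1)\}$. There, the derivative in the parameter of the normal density indexed by $\lambda$ is at most $C(1+\lambda Q)$ times that density. Also,
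$$\int_{s_n}^\infty(1+\lambda q)\lambda e^{-\lambda q}\,dq=(2+\lambda s_n)e^{-\lambda s_n}.$$
So (12) gives $|P_{K,\hat\vartheta}(B)-P_{K,\vartheta}(B)|\le n^{-1/2-\tau+o(1)}$.

As $\gamma\le\frac12$, the total error on $B$ is at most $p_K(x_n)\,n^{-\gamma(\tau)+o(1)}$, uniformly in $y\le\infty$. This bounds both losses. □

The lower bounds rest on two lemmas. By a *positive transform* we mean the Laplace transform of a finite nonnegative measure on $(0,\infty)$. All the functions below depend on $n$.

**Lemma 2.** (a) *Let $F$ be holomorphic near $\overline{\mathbb H}$ and real on the real axis, with*
$$|F(z)|+|F'(z)|\le n^{-c}L(\operatorname{Re}z)(1+|z|)^{-2},\qquad z\in\overline{\mathbb H}. \tag{15}$$
*Then $F$ is a difference of two positive transforms, each at most $Cn^{-c}L$ on $[0,\infty)$.*

(b) *Let $F_+$ and $F_-$ be positive transforms with $F_\pm\le\eta L/2$ and $F_\pm(0)\to0$. Suppose that $F=F_+-F_-$ satisfies*
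$$|F'(t)|\le n^{-c-\{1+\min(t^b,1)\}/2}(1+t)^{-2},\qquad t>0. \tag{16}$$
*Then $L_{K_\pm}=(L+F_\pm)/\{1+F_\pm(0)\}$ defines two laws $K_\pm\in\mathcal N$, and the total variation distance between the corresponding $n$-samples tends to zero.*

**Proof.** (a) By the Paley–Wiener theorem, $F$ is the Laplace transform of a real function $f\in L^2(0,\infty)$. The Cauchy–Schwarz inequality and Plancherel's identity on the line $\operatorname{Re}z=t$ give
$$\int e^{-\lambda t}|f(\lambda)|\,d\lambda\le C\Bigl\{\int(1+\lambda^2)e^{-2\lambda t}f(\lambda)^2\,d\lambda\Bigr\}^{1/2}\le Cn^{-c}L(t).$$
Now split $f$ into its positive and negative parts.

(b) Membership in $\mathcal N$ is immediate. The two models differ only in the law of $R^2/r_n^2$, whose densities are proportional to $f_\pm=-L'-F_\pm'\ge|L'|$. By (6), (9) and (16),
$$\int(\sqrt{f_+}-\sqrt{f_-})^2\le\int_0^1\frac{F'^2}{|L'|}+\int_1^\infty|F'|=o(1/n).$$
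The functions $\sqrt{f_\pm}$ have $L^2$ norms at least one, so normalizing them at most doubles their distance. The squared Hellinger distance is thus $o(1/n)$, which proves the claim. □

For $0<a<\frac12$, define on $\{\operatorname{Re}z>-a^2\}$ the Lipschitz subharmonic function
$$V_a(z)=V(z+2a^2)-a\operatorname{Re}z-2a .$$
It satisfies
$$n^{V_a(z)}\le n^{-a}L(\operatorname{Re}z)\quad(z\in\overline{\mathbb H}),\qquad V_a(t)\le-\tfrac12(1+t^b)-2a\quad(t\ge0). \tag{17}$$
The second inequality follows from $\gamma(\tau)\ge(1-\tau)/2$. For the first, it suffices to show that the concave function $l(t)=-\log L(t)/\log n$ is at most $t^b+at+a$. On $[0,J]$ this follows from (6). For $t\ge J$, use $l(t)\le t\,l(J)/J$, choosing $J$ with $J^{b-1}<a$ if $b<1$, and $J=1$ if $b=1$.

**Lemma 3.** *Let $g$ be smooth on $\{\operatorname{Re}z>-a^2\}$, with $g(\bar z)=\overline{g(z)}$ and $|g|\le n^{V_a}|1+z|^{-2}$. Then $\bar\partial u=g$ has a smooth solution with the same symmetry, such that*
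$$|u(z)|\le C(\log n)(1+|z|)^2\,n^{V_a(z)},\qquad \operatorname{Re}z\ge-a^2/2 .$$

**Proof.** Hörmander's theorem ([12], Theorem 4.4.2) states that, for $\varphi$ subharmonic on a plane domain, there is a solution with
$$\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi},$$
provided that the right side is finite. For $\varphi=2V_a\log n$, the right side is at most $C$. The solution is smooth because $g$ is, and averaging it with $\overline{u(\bar z)}$ gives the symmetry. On the disc $\Delta$ with center $z$ and radius $1/\log n$, the function $n^{V_a}$ varies by a bounded factor. The Cauchy–Pompeiu formula gives
$$|u(z)|\le C\bigl\{(\log n)\|u\|_{L^2(\Delta)}+\sup\nolimits_\Delta|g|\bigr\},$$
and the bound follows. □

Cauchy's estimates are always applied below on discs of radius $1/\log n$.

**Proof of Theorem 1(ii).** We may assume that $\mu_X=\mu_Y=0$ and $\sigma_X=\sigma_Y=1$. Changing $Y$ to $-Y$ if necessary, we may also assume that $\rho\ge0$. By Le Cam's two-point argument, it suffices to find $K_\pm$ as in Lemma 2(b) whose targets differ by at least $n^{-\gamma(\tau)-\epsilon/2}$, in relative terms for $p$.

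*Construction.* Let $\chi$ be a smooth radial cutoff centered at $t_n$, obtained by dilating a fixed one to radius $1/\log n$, and equal to $1$ near $t_n$. Put $c_n=n^{V_a(t_n)}/\log^3n$. Apply Lemma 3 to $g=c_n\bar\partial\chi/(z-t_n)$, and set
$$G(z)=\frac{c_n\chi(z)-(z-t_n)u(z)}{(1+z)^7}.$$
Then $G$ is holomorphic, and $G(t_n)=n^{V_a(t_*)+o(1)}$. For $\operatorname{Re}z\ge-a^2/4$, the functions $G$, $G'$ and $G''$ are bounded by $n^{V_a(z)+o(1)}(1+|z|)^{-4}$. Put
$$F(z)=-2z\int_0^\infty G'(z+s)\,\frac{ds}{\sqrt s}.$$
As $V_a$ decreases in $\operatorname{Re}z$,
$$|F(z)|+|F'(z)|\le n^{V_a(z)+o(1)}(1+|z|)^{-2},\qquad z\in\overline{\mathbb H}. \tag{18}$$
By (17), both (15) and (16) hold, and Lemma 2 provides $K_\pm$. Since $F(0)=0$, the two normalizing constants coincide. We use the subscripts $\pm$ for the corresponding probabilities.

*The probability $p$.* Insert $F$ in (7) and use $\int_0^r\{s(r-s)\}^{-1/2}ds=\pi$. This gives $\mathcal AF(t)=\sqrt t\,G(t)$. Therefore
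$$e_n:=\frac{p_+(x_n)}{p_-(x_n)}-1=n^{V_a(t_*)+\tau+o(1)}\to0 .$$
The exponent tends to $-\gamma(\tau)$ as $a\to0$, which settles the relative loss.

*The conditional law.* Fix $t'>t_*$, and let
$$y_n=\rho x_n-\sqrt{1-\rho^2}\,r_n\sqrt{t'-t_n},\qquad B=\{X>x_n,\ Y\le y_n\}. \tag{19}$$
In the coordinates $(R\cos U,R\sin U)/r_n$, the set $B$ is a wedge of fixed angle with vertex $(\sqrt{t_n},-\sqrt{t'-t_n})$. Since $\rho\ge0$, this vertex is its nearest point to the origin. Moreover, $B$ eventually contains fixed polar rectangles arbitrarily close to the limiting vertex. By (6), $P_-(B)=n^{-t'^b+o(1)}$. Then (8) and (18) give
$$\left|\frac{P_+(B)}{P_-(B)}-1\right|\le n^{V_a(t')+t'^b+o(1)} . \tag{20}$$

At $t=t_*$ and at $t=t'$, we have $V_a(t)+t^b=-\gamma(t^b)-at-2a+O(a^2)$. As $\gamma$ is nonincreasing, the right side of (20) is $o(e_n)$ when $a$ is small. Hence
$$|\theta_+(x_n,y_n)-\theta_-(x_n,y_n)|\sim e_n\,\theta_-(x_n,y_n)=n^{V_a(t_*)+2\tau-t'^b+o(1)} .$$
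Choose $t'$ close to $t_*$, and then $a$ small. The exponent is then arbitrarily close to $-\gamma(\tau)$. □

**Proof of Theorem 2.** Here $b<1$. We add a component which changes $p(x_n)$ by a fixed proportion, and then cancel its effect on the observed range.

Let $\lambda_n=-L'(t_n)/L(t_n)$ and $E(z)=L(t_n)e^{-\lambda_n(z-t_n)}$. By log-convexity and (6), $E\le L$ on $[0,\infty)$ and $\lambda_n/\log n\to bt_*^{b-1}$.

Fix $d\in(0,t_*/4)$ with $(t_*-4d)^b>\kappa$. Let $\chi$ be a smooth function of $\operatorname{Re}z$ with values in $[0,1]$, equal to $1$ for $|\operatorname{Re}z-t_*|\le2d$ and to $0$ for $|\operatorname{Re}z-t_*|\ge3d$. The convex function $\log(L/E)/\log n$ vanishes at $t_n$. It has a positive limit at each $t\ne t_*$, because $t^b$ is strictly concave. So, for small $a$,
$$E(t)\le n^{-a}L(t)\quad(t\ge0,\ |t-t_*|\ge d),\qquad |E\,\bar\partial\chi|\le n^{V_a}. \tag{21}$$
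The second bound uses $\tau>\kappa$: by Lemma 1(ii), $V(z)=-(\operatorname{Re}z)^b$ on the whole half-plane $\operatorname{Re}z\ge t_*-4d$.

Apply Lemma 3 to $g=E\,\bar\partial\chi/(1+z)^2$, and define the holomorphic functions
$$F=\frac\eta4\,\frac{\chi E-(1+z)^2u}{(1+z)^6},\qquad F_0=\frac\eta4\,\frac{E}{(1+z)^6}.$$
The function $F_0$ is a positive transform, with $F_0\le\eta L/4$ and $F_0(0)\to0$. Furthermore,
$$|F-F_0|\le\bigl\{n^{V_a+o(1)}+C(1-\chi)|E|\bigr\}(1+|z|)^{-2}.$$
By (17), (21) and Cauchy's estimates, $F-F_0$ satisfies (15). Lemma 2(a) gives $F-F_0=F_1-F_-$, where $F_1$ and $F_-$ are positive transforms that are uniformly $o(L)$. Put $F_+=F_0+F_1$.

Cauchy's estimates also give $|F'(t)|\le n^{V_a(t)+o(1)}(1+t)^{-2}$, with an additional term $n^{-\kappa+o(1)}$ when $|t-t_*|\le4d$. Since $\kappa>1$, condition (16) holds, and Lemma 2(b) applies.

It remains to compare the two probabilities. By (7), $\mathcal AF_0(t_n)\ge cL(t_n)/\sqrt{\log n}$. Log-convexity and (6) give $L(t_n+s)\le L(t_n)n^{-c\min(s,1)}$ for $s\ge0$, so that $\mathcal AL(t_n)\le CL(t_n)/\sqrt{\log n}$. Hence $\liminf p_+(x_n)/p_-(x_n)>1$, and the two-point argument concludes the proof. □

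**Proof of Proposition 1.** Fix $0<t''<t'$ and $a>0$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,t'']$ and to $1$ on $[t',\infty)$. Put
$$\epsilon_n=n^{-(1-t''^b)_+/2-a},\qquad L_K=L\,(1+\epsilon_n\chi).$$
By (9), the ratio $L_K'/L'$ equals $1$ below $t''$ and $1+O(\epsilon_n)$ above it. So $K$ belongs to the stated class, and its chi-square divergence from $H$ is $O\{\epsilon_n^2L(t'')\}=o(1/n)$.

If $t'<t_*$, passing from $H$ to $K$ multiplies $p(x_n)$ by $1+\epsilon_n$. If $t''>t_*$, it multiplies $p(x_n)$ by $1+o(\epsilon_n)$ and the probability of the wedge (19) by $1+\epsilon_n$. In that case, $\theta(x_n,y_n)$ changes by $\epsilon_nn^{\tau-t'^b+o(1)}$. For either loss, let $t'$ and $t''$ tend to $t_*$, and let $a$ tend to $0$. □

**Proof of the claims in Examples 2 and 3.** Put $q=w(1-w)$. Then $\operatorname{Im}q<0$ in $D$, and $q\ge0$ on the two straight sides. For $k,\alpha>0$, the function $S=(1+kq)^{-\alpha}$ thus has a bounded argument which vanishes on these sides, and $S(1)=1$.

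If $\arg S\le\arg T$ on $\Gamma$, the same holds in $D$. The Cauchy–Riemann equations then give $(\log S)'\le(\log T)'$ on $(\frac12,1)$. Hence $T/\kappa\le S$ there, and
$$1/\kappa\le\int_0^1S(w)\,dw .$$
The reverse inequality on $\Gamma$ gives the reverse bound.

For $\beta=1$, the curve $\Gamma$ is $w=\cosh s+i\sinh s$, $s\ge0$. On it, $\arg T=\arctan(\tanh s)=\frac12\arctan(\sinh2s)$, and
$$1+2q=(2\cosh s-1)(1-2i\sinh s),\qquad 1+q=\cosh s-i(2\cosh s-1)\sinh s .$$
So $\arg(1+2q)^{-1/2}\le\arg T\le\arg(1+q)^{-1}$ on $\Gamma$. Integrating these two functions over $[0,1]$ gives (3).

For general $\beta<2$, take $S=(1+mq/2)^{-b/4}$. At $w=(1+iy)^{1/m}$, we have $\arg T=b\arctan y$. If $y\ge1$, this is at least $b\pi/4\ge\arg S$. If $y\le1$, then $|mq/2|\le y/\sqrt2$, so that $|\arg(1+mq/2)|\le\arcsin(y/\sqrt2)\le\arctan y$. Thus
$$1/\kappa_\beta\le\int_0^1\{1+mw(1-w)/2\}^{-b/4}\,dw,$$
which tends to $0$ as $\beta\uparrow2$. □
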